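# The Gaussian Two-way Relay Channel with One Strong Node: Asymptotic Capacity and the Gain from Adaptation

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the full-duplex Gaussian two-way relay channel without a direct link, and show that the source nodes can gain by adapting their inputs to what they hear from the relay. Let $P_i$ and $Q_i$ be the uplink and downlink signal to noise ratios of node $i$. We give an adaptive lattice scheme whose gap to the cut-set bound vanishes as $P_2$ and $Q_2/Q_1$ grow, however weak node 1 is. We also prove upper bounds that hold for all non-adaptive codes. For an explicit range of finite $P_1,P_2,Q_1$ and all large $Q_2$, adaptation strictly enlarges the capacity region. For fixed $P_1$, as $Q_1$ and $Q_2/Q_1$ grow, adaptation divides the power that node 2 needs to approach the rate pair $(\frac12\log(1+P_1),\frac12\log(1+Q_1))$ by exactly $(1+P_1)/\max\{1,P_1\}$. At $P_1=1$ the saving is 3 dB.

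## I. Introduction

In a two-way relay channel (TRC), nodes 1 and 2 send messages to each other through a relay. A full-duplex node hears the relay while it transmits, so its input may depend on its past observations. A code that uses this freedom is called *adaptive*, and one that does not is called *restricted*. Whether adaptation increases capacity has been a basic question of two-way communication since Shannon [2]. It does not in the Gaussian two-way channel [3], nor in several two-way networks [4].

Decode-and-forward (DF) and compress-and-forward (CF) relaying for the TRC were studied in [5]–[8], and lattice coding in [9]. Nam, Chung, and Lee [1] showed that, with unit noise variance at the relay, the uplink supports the rates

$$\Big[\tfrac12\log\Big(\frac{P_i}{P_1+P_2}+P_i\Big)\Big]^+,\qquad i=1,2. \tag{1}$$

Their region is within $\frac12$ bit of the cut-set bound, and the gap vanishes when *both* uplink signal to noise ratios (SNRs) grow. Time sharing reduces the constant [10], and scaling the two lattices differently trades one rate for the other [11]. The model of [1] allows adaptation, but all of these schemes are restricted. To our knowledge, it was not known whether adaptation enlarges the capacity region of this channel for any choice of parameters.

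In this paper, we show that it does, and that with adaptation *one* strong node is enough to close the gap. Let $Q_i$ be the SNR of the downlink to node $i$, and let $\mu=\max\{1,P_1\}/(1+P_1)$. Our results are as follows.

- With adaptation, the gap to the cut-set bound is at most $\frac12\log(1+\max\{1/P_2,(Q_1/Q_2)^{1/3}\})$ for every $P_1$.
- If $\mu P_2<Q_1\le P_2-1$ and $Q_2$ is large enough, the capacity region is strictly larger than that of restricted codes.
- Fix $P_1$ and let $P_2\to\infty$, $Q_2/Q_1\to\infty$, and $Q_1/P_2\to r\in(0,\infty]$. Adaptive codes approach the cut-set bound for every $r$. Restricted codes do so if and only if $r\le\mu$ or $r=\infty$.
- In the same limit with $P_1=r=1$, and with node 2 approaching its cut-set rate, node 1 can send $0.5$ bit with adaptation and less than $0.365$ bit without it.

Our scheme uses a lattice that is too dense for the relay to decode. A low-power layer of the downlink carries the relay's quantized observation to node 2. Node 2 decodes its partner's codeword and tells the relay which candidate sum is correct. The relay then forwards a noise-free function of the sum to node 1.

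Resolving a receiver's list in a later block goes back to Cover and Leung [13], and lattice list decoding was developed in [14]. The closest work is that of Nokleby and Aazhang [12], whose transmitters overhear each other and send resolution information for a lattice sum. We borrow that step. Here it serves to shift rate between unequal users, and the overhearing link has to be created within the shared downlink. Our upper bounds combine the concavity of mutual information in a matrix SNR [18], [19] with coupling arguments of the kind used in [15]–[17].

Section II describes the model. Section III bounds the rates of restricted codes, and Section IV presents the adaptive scheme. Section V compares the two, and Section VI concludes.

## II. System Model

We use the channel of [1]. At time $t$, the relay and node $i\in\{1,2\}$ observe

$$Y_R^{(t)}=X_1^{(t)}+X_2^{(t)}+Z_R^{(t)},\qquad Y_i^{(t)}=X_R^{(t)}+Z_i^{(t)}.$$

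The noises are independent, white, and Gaussian, with variance $1$ at the relay and $\sigma_i^2$ at node $i$. Boldface letters denote vectors of length $n$. The inputs satisfy $\|\mathbf X_i\|^2\le nP_i$ and $\|\mathbf X_R\|^2\le nP_R$, where all powers are positive, and $Q_i=P_R/\sigma_i^2$.

The messages $W_1$ and $W_2$ are independent and uniform, with rates $R_1$ and $R_2$. The relay input $X_R^{(t)}$ is a function of $Y_R^{t-1}$, and each node decodes from $(W_i,\mathbf Y_i)$. The two classes of codes are as follows:

- in an adaptive code, $X_i^{(t)}$ is a function of $(W_i,Y_i^{t-1})$;
- in a restricted code, $X_i^{(t)}$ is a function of $W_i$ alone.

The capacity regions $\mathcal C$ and $\mathcal C_{\rm res}$ are the closures of the sets of rate pairs that these classes achieve with vanishing average error probability.

Logarithms are natural, and rates are in nats unless bits are indicated. We write $[x]^+=\max\{x,0\}$ and

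$$C(x)=\tfrac12\log(1+x),\qquad \alpha=\frac{P_1}{1+P_1},\qquad \beta=\frac1{1+P_1},\qquad \mu=\max\{\alpha,\beta\}.$$

## III. Upper Bounds for Restricted Codes

The cut-set bound [1] states that every pair in $\mathcal C$ satisfies

$$R_1\le \bar R_1=\min\{C(P_1),C(Q_2)\},\qquad R_2\le \bar R_2=\min\{C(P_2),C(Q_1)\}. \tag{2}$$

The *gap* $g$ is the least $x\ge0$ such that $([\bar R_1-x]^+,[\bar R_2-x]^+)\in\mathcal C$. We define $g_{\rm res}$ from $\mathcal C_{\rm res}$ in the same way. For a pair satisfying (2), put

$$d_1=C(P_1)-R_1,\qquad d_2=C(Q_1)-R_2.$$

These are the unused capacities of the two links of node 1. Finally, let $\eta(d)=\frac12\log\big(1+\sqrt{1-e^{-2d}}\big)$, which tends to zero with $d$.

This section proves the following two theorems. Neither depends on $Q_2$.

**Theorem 1.** *Every $(R_1,R_2)\in\mathcal C_{\rm res}$ satisfies*

$$R_2\le C(\mu P_2)+2\sqrt\epsilon+\epsilon,\qquad\text{where }\ \epsilon=\eta(d_1)+\eta(d_2)+\sqrt{2d_1}+d_1 .$$

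Thus, if a restricted code fills both links of node 1, node 2 gets the benefit of at most a fraction $\mu$ of its power.

**Theorem 2.** *Fix $P_1$, and consider a sequence of channels with $P_2\to\infty$ and $Q_1/P_2\to r\in[1,\infty)$. Let $(R_1,R_2)\in\mathcal C_{\rm res}$ be rate pairs with $C(P_2)-R_2\to0$.*

*a) We have $\limsup R_1<C(P_1)$.*

*b) If $P_1=r=1$, then $\limsup R_1\le\frac12\log(4\sqrt2-4)$, which is less than $0.365$ bit.*

### A. Two lemmas

The first lemma compares a noise of nearly maximal entropy with independent Gaussian noise. It is a variant of the transportation arguments in [15]–[17].

**Lemma 1.** *Let $W$ take finitely many values, let $\mathbf U\in\mathbb R^n$ be a function of $W$, and let $K$ be a random variable. Suppose that $\mathbf N$ has a positive conditional density given $(W,K)$, that $E\|\mathbf N\|^2\le n$, and that*

$$h(\mathbf N|W,K)\ge\tfrac n2\log(2\pi e)-nd$$

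*for some $d>0$. Let $\mathbf Z'$ be standard Gaussian and independent of $(W,K)$. Then the following hold.*

*a) $I(W;\mathbf U+\mathbf Z'|K)\le I(W;\mathbf U+\mathbf N|K)+n\eta(d)$.*

*b) For $t>1$, $\ I(W;\mathbf U+\sqrt t\,\mathbf Z'|K)\le I(W;\mathbf U+\mathbf N|K)+n\dfrac{1-e^{-2d}}{2(t-1)}$.*

*c) If $\mathbf N$ is independent of $(W,K)$, then $I(W;\mathbf U+\mathbf N|K)\le I(W;\mathbf U+\mathbf Z'|K)+n(\sqrt{2d}+d)$.*

*Proof.* A scalar $N$ with a positive density and finite variance can be written as $\tau(Z^\circ)$, with $Z^\circ$ standard Gaussian and $\tau$ increasing. Integration by parts and Jensen's inequality give

$$E[NZ^\circ]=E\,\tau'(Z^\circ)\ge e^{E\log\tau'(Z^\circ)}=e^{h(N)-h(Z^\circ)}.$$

Apply this to each coordinate of $\mathbf N$, conditioned on $(W,K)$ and the earlier coordinates. We obtain a standard Gaussian vector $\mathbf Z^\circ$ that is independent of $(W,K)$. By the chain rule and Jensen's inequality again,

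$$E\langle\mathbf N,\mathbf Z^\circ\rangle\ge ne^{-d}. \tag{3}$$

For $0\le\kappa<\sqrt t$, let $\mathbf G=\mathbf U+\kappa\mathbf Z^\circ+\mathbf Z''$, where $\mathbf Z''$ is independent white Gaussian noise of variance $t-\kappa^2$. Then $(W,K,\mathbf G)$ has the law of $(W,K,\mathbf U+\sqrt t\,\mathbf Z')$. By (3),

$$
\begin{aligned}
I(W;\mathbf G|K)-I(W;\mathbf U+\mathbf N|K)&\le I(W;\mathbf G|K,\mathbf U+\mathbf N)\\
&\le h(\kappa\mathbf Z^\circ-\mathbf N+\mathbf Z'')-h(\mathbf Z'')\\
&\le\frac n2\log\frac{t+1-2\kappa e^{-d}}{t-\kappa^2}.
\end{aligned}
$$

Taking $t=1$ and $\kappa=e^{-d}/(1+\sqrt{1-e^{-2d}})$ gives a). Taking $\kappa=e^{-d}$ gives b).

For c), let $\mathbf Z''$ have variance $s$. By (3), $E\|\mathbf N-\mathbf Z^\circ\|^2\le2nd$, so the same argument gives

$$I(W;\mathbf U+\mathbf N+\mathbf Z''|K)\le I(W;\mathbf U+\mathbf Z^\circ|K)+nd/s.$$

Adding $\mathbf Z''$ does not decrease $h(\mathbf U+\mathbf N|K)$. Therefore

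$$I(W;\mathbf U+\mathbf N|K)-I(W;\mathbf U+\mathbf N+\mathbf Z''|K)\le h(\mathbf N+\mathbf Z'')-h(\mathbf N)\le n(s/2+d).$$

Add the last two inequalities and set $s=\sqrt{2d}$. ∎

Now fix a restricted code and write $W=(W_1,W_2)$. Let $\mathsf X$ be the $2\times n$ matrix with rows $\mathbf X_1$ and $\mathbf X_2$. For a positive semidefinite $2\times2$ matrix $\Gamma=A^TA$, define an auxiliary observation

$$\mathsf O_\Gamma=A\mathsf X+\mathsf Z,$$

where $\mathsf Z$ has standard Gaussian entries and is independent of everything else. The statistic $A^T\mathsf O_\Gamma$ is sufficient, so the choice of $A$ does not affect the quantities

$$\Psi(\Gamma)=\tfrac1nI(W;\mathsf O_\Gamma),\qquad \Phi(\Gamma)=\tfrac1nI(W;\mathbf Y_1,\mathsf O_\Gamma)\ \ge\ \Psi(\Gamma).$$

For the same reason, $\mathsf O_{\Gamma+\Gamma'}$ is equivalent to the pair $(\mathsf O_\Gamma,\mathsf O_{\Gamma'})$ with independent noises. In particular, $\Psi$ and $\Phi$ are nondecreasing in the semidefinite order.

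**Lemma 2.** *The functions $\Psi$ and $\Phi$ are concave.*

*Proof.* For a bounded random vector $X$ and an independent standard Gaussian vector $Z$, the function $S\mapsto I(X;S^{1/2}X+Z)$ is concave on the positive semidefinite matrices [18], [19]. Take $S=\Gamma\otimes I_n$. For $\Phi$, apply this to each conditional law of $\mathsf X$ given $\mathbf Y_1$ and average. ∎

### B. Consequences of reliable decoding

Consider a sequence of restricted codes achieving $(R_1,R_2)$. From here to the end of this section, we omit terms that vanish, per channel use, as $n\to\infty$. The resulting bounds extend to $\mathcal C_{\rm res}$ by continuity. Put

$$D=\begin{pmatrix}1&0\\0&0\end{pmatrix},\qquad \Gamma(c,\gamma)=\begin{pmatrix}1&c\\c&c^2+\gamma\end{pmatrix}\ \ (\gamma\ge0),\qquad J=\Gamma(1,0).$$

Thus $\mathsf O_J$ is a copy of $\mathbf Y_R$ with fresh noise. Let $f(s)=\frac1nI(W_2;\sqrt s\,\mathbf X_2+\mathbf Z')$. This function is nondecreasing, and $f(s)\le C(sP_2)$.

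Everything that the other node knows can be simulated from $\mathbf X_i+\mathbf Z_R$ and independent randomness. Hence $W_i$ can be decoded from $\mathbf X_i+\mathbf Z_R$. Also, $W_2$ can be decoded from $(W_1,\mathbf Y_1)$. Fano's inequality gives

$$\Psi(D)=R_1,\qquad f(1)=R_2,\qquad \Phi(0)\ge R_2,\qquad \Phi(D)=R_1+R_2. \tag{4}$$

Next, $W\to\mathbf Y_R\to\mathbf X_R\to\mathbf Y_1$ is a Markov chain, so

$$I(\mathbf Z_R;\mathbf Y_1|W)=I(\mathbf Y_R;\mathbf Y_1)-I(W;\mathbf Y_1)\le nd_2. \tag{5}$$

Let $\mathbf G=\sqrt\gamma\,\mathbf X_2+\mathbf Z''$, with fresh standard Gaussian noise. By (5), Lemma 1a) applies with $\mathbf U=\mathbf X_1+\mathbf X_2$, $\mathbf N=\mathbf Z_R$, $K=(\mathbf Y_1,\mathbf G)$, and $d=d_2$. Since $I(W;\mathbf Y_1,\mathbf G,\mathbf Y_R)=I(W;\mathbf G,\mathbf Y_R)$, we obtain

$$\Phi(\Gamma(1,\gamma))\le\Psi(\Gamma(1,\gamma))+\eta(d_2). \tag{6}$$

Finally, realize $\mathsf O_{\Gamma(c,\gamma)}$ as $(\mathbf X_1+c\mathbf X_2+\mathbf Z',\mathbf G)$, and put $\mathbf N=\sqrt\beta(\mathbf X_1+\mathbf Z')$. By the chain rule and (4),

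$$\Psi(\Gamma(c,\gamma))=R_1+\tfrac1nI(W_2;\,c\sqrt\beta\,\mathbf X_2+\mathbf N,\ \mathbf G).$$

The vector $\mathbf N$ is independent of $(W_2,\mathbf G)$. By (4), it satisfies the hypotheses of Lemma 1 with $d=d_1$. Parts a) and c), with $K=\mathbf G$, give

$$-\eta(d_1)\ \le\ \Psi(\Gamma(c,\gamma))-R_1-f(\beta c^2+\gamma)\ \le\ \sqrt{2d_1}+d_1. \tag{7}$$

### C. Proof of Theorem 1

Let $c>1$ and $\nu=[\alpha-\beta]^+$, so that $\beta+\nu=\mu$. The proof rests on the identity

$$\Gamma(1,\,c-1+\nu)=\Big(1-\frac1c\Big)D+\frac1c\,\Gamma(c,c\nu).$$

Apply the concavity of $\Phi$. Bound its value on the left by (6) and (7), and its values on the right by (4) and (7). The terms in $R_1$ cancel, leaving

$$f(s_0)+\epsilon\ \ge\ \Big(1-\frac1c\Big)R_2+\frac1c\,f(s_1),$$

where $s_0=\mu+c-1$ and $s_1=\beta c^2+c\nu$. Using $\alpha+\beta=1$, we find

$$s_1-s_0=(c-1)(\beta c-\alpha+\nu)\ge0.$$

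Hence $f(s_1)\ge f(s_0)$, and

$$R_2\le f(s_0)+\frac{c\,\epsilon}{c-1}\le C(\mu P_2)+(c-1)+\epsilon+\frac{\epsilon}{c-1}.$$

The last step uses $f(s_0)\le C(s_0P_2)$ and $\mu\ge\frac12$. Taking the infimum over $c>1$ proves the theorem. ∎

### D. Proof of Theorem 2

Here $o(1)$ refers to the sequence of channels. The hypotheses give

$$\Psi(J)\le C(P_1+P_2)=R_2+o(1),\qquad d_2\to\tfrac12\log r. \tag{8}$$

*Part a).* Suppose that $d_1\to0$ along a subsequence. Fix $x\in(0,1)$ with $\beta(1+x)^2\le1$. Let $\Gamma_a=\Gamma(1+x,0)$, and let $\Gamma_b$ be the same matrix with its diagonal entries exchanged.

For $s\le1$, we have $h(\mathbf X_2+\mathbf Z'/\sqrt s)\ge h(\mathbf X_2+\mathbf Z')$, and so $f(s)\ge f(1)+\frac12\log s$. Thus (4) and (7) give $\Psi(\Gamma_a)\ge R_2+\log(1+x)-o(1)$. Conditioning on $W_1$ shows that $\Psi(\Gamma_b)\ge f(1)=R_2$. By Lemma 2, applied at the midpoint of $\Gamma_a$ and $\Gamma_b$,

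$$\Psi\big((1+x)J+\tfrac{x^2}2I_2\big)\ge R_2+\tfrac12\log(1+x)-o(1). \tag{9}$$

Realize this observation as $(\mathbf Y_R,\mathsf O_{xJ},\mathsf O_{x^2I_2/2})$. The first component contributes $\Psi(J)$. For the second, use (5) and Lemma 1b) with $t=1/x$:

$$
\tfrac1nI(W;\mathsf O_{xJ}|\mathbf Y_R)\le\tfrac1nI(W;\mathsf O_{xJ}|\mathbf Y_1)
\le\tfrac1nI(W;\mathbf Y_R|\mathbf Y_1)+\frac{x(1-e^{-2d_2})}{2(1-x)}.
$$

The first inequality holds because $\mathsf O_{xJ}\to W\to\mathbf Y_R\to\mathbf Y_1$ is a Markov chain. By (4) and (8), $\frac1nI(W;\mathbf Y_R|\mathbf Y_1)=\Psi(J)-\Phi(0)=o(1)$.

For the third component, note that $E\|\mathbf X_1\|^2\le nP_1$ and $E\|\mathbf X_2-\mathbf Y_R\|^2\le n(1+P_1)$. By the maximum entropy bound, it adds at most $x^2(1+2P_1)/4$. Comparing with (9) and passing to the limit, we get

$$\tfrac12\log(1+x)\le\frac{x(1-1/r)}{2(1-x)}+\frac{x^2(1+2P_1)}4 .$$

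This is false for small $x$, which proves a).

*Part b).* Now $\beta=\frac12$ and $d_2\to0$. By (6) and (8), $\Phi(J)\le R_2+o(1)$. Since $\Phi(0)\ge R_2$, concavity gives $\Phi(sJ)\le R_2+o(1)$ for every fixed $s\ge1$.

Write $(1,\sqrt2)=\sqrt2\,(1,1)-(\sqrt2-1)(1,0)$. For any $\delta>0$, it follows that

$$\Gamma(\sqrt2,0)\preceq sJ+\gamma D,\qquad s=2(1+1/\delta),\quad \gamma=(1+\delta)(\sqrt2-1)^2.$$

Observing $\mathsf O_{\gamma D}$ adds at most $C(\gamma)$. By (4) and (7), therefore,

$$R_1+R_2-\eta(d_1)\le\Psi(\Gamma(\sqrt2,0))\le R_2+C(\gamma)+o(1).$$

Pass to a limit point of $R_1$, let $\delta\to0$, and put $y=\sqrt{1-e^{-2d_1}}$. Then $e^{2R_1}=2(1-y^2)$, and the inequality reads $2(1-y^2)\le(1+y)(4-2\sqrt2)$. Hence $y\ge\sqrt2-1$, and $e^{2R_1}\le4\sqrt2-4$. ∎

## IV. An Achievable Rate Region for Adaptive Codes

We now let node 2 adapt. Node 1 still uses only its own message.

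**Theorem 3.** *For all $\lambda\in[\frac{P_1}{P_1+P_2},1]$ and $\theta\in[0,1]$, the region $\mathcal C$ contains every nonnegative pair satisfying*

$$
\begin{aligned}
R_1&\le\min\Big\{\big[\tfrac12\log(\lambda+P_1)\big]^+,\ C(P_1)-C\Big(\frac{P_1}{1+\theta Q_2}\Big)\Big\},\\
R_2&\le\min\Big\{\big[\tfrac12\log(1-\lambda+P_2)\big]^+,\ C(Q_1)-C(\theta Q_1)\Big\}.
\end{aligned} \tag{10}
$$

In (1), the two nodes share the "1" of $\frac12\log(1+P_i)$ in proportion to their powers, so most of it goes to the node that needs it least. In (10), all of it can go to node 1. The price is the fraction $\theta$ of the relay's power that is spent on node 2, which is negligible when $Q_2\gg Q_1$.

**Corollary 1.** *For all channel parameters,*

$$g\le C\big(\max\{1/P_2,\ (Q_1/Q_2)^{1/3}\}\big).$$

*If $Q_1/Q_2=P_1/P_2$, as for reciprocal links with equal source powers and equal noise levels, then $g\le C(\max\{P_1,P_2\}^{-1/4})$.*

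The following subsections prove both statements.

### A. Lattice codes and list resolution for the uplink

Let $\mathcal B(\mathbf y,p)$ be the ball with center $\mathbf y$ and radius $\sqrt{np}$, and write $\mathcal B(p)=\mathcal B(\mathbf 0,p)$. Its volume is proportional to $p^{n/2}$. Throughout, $\delta>0$ is sufficiently small. We use two standard facts.

- **(F1)** Let the vectors $\mathbf V_j$ be independent, each either uniform on $\mathcal B(p_j)$ or white Gaussian with variance $p_j$. Then $\frac1n\|\sum_j a_j\mathbf V_j\|^2\to\sum_j a_j^2p_j$ in probability.
- **(F2)** A random code with independent codewords uniform on $\mathcal B(p)$ can be decoded at any rate below $C(p/N)$, if the noise is an independent sum as in (F1) with limit $N$.

For (F2), scale the output by $p/(p+N)$ to obtain $\mathbf y$. By (F1), the true codeword lies in $\mathcal B(\mathbf y,\frac{pN}{p+N}+\delta)$ with high probability. Any other codeword does so with probability at most the ratio of the two volumes.

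We send $B$ message pairs in $B+3$ blocks of length $n$. All codebooks and labels are drawn independently for each block. In the last three blocks the messages are fixed, and indices that refer to blocks before the first are set to 1.

**Codebooks**

Fix $v>0$ and $0<p_2<P_2$, and put $p_1=P_1$. Siegel's mean value theorem [20] provides a random lattice $\Lambda$ of covolume ${\rm Vol}(\mathcal B(v))$ such that, for every measurable set $\mathcal S$,

$$E\,|(\Lambda\setminus\{\mathbf 0\})\cap\mathcal S|={\rm Vol}(\mathcal S)/{\rm Vol}(\mathcal B(v)). \tag{11}$$

As in [21], we use spherical shaping. Let $\mathbf U_i$ be uniform on $\mathcal B(p_i)$, with $\Lambda,\mathbf U_1,\mathbf U_2$ independent, and let

$$\mathcal L_i=(\Lambda+\mathbf U_i)\cap\mathcal B(p_i).$$

Draw the codewords $\mathbf V_i(w)$ independently and uniformly from $\mathcal L_i$, and write $\mathbf V_i=\mathbf V_i(W_i)$.

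Given $\Lambda$ and the two cosets, $\mathbf U_i$ is also uniform on $\mathcal L_i$. Hence $(\Lambda,\mathbf V_1,\mathbf V_2)$ has the law of $(\Lambda,\mathbf U_1,\mathbf U_2)$. That is, the transmitted codewords are uniform on their balls and are independent of each other and of $\Lambda$.

The integral of $1/|(\Lambda+\mathbf u)\cap\mathcal B(p_i)|$ over $\mathbf u\in\mathcal B(p_i)$ is the measure of the cosets that meet the ball. This is at most the covolume, so

$$E\big[1/|\mathcal L_i|\big]\le(v/p_i)^{n/2}. \tag{12}$$

The sum $\mathbf T=\mathbf V_1+\mathbf V_2$ lies in the coset $\Lambda+\mathbf U_1+\mathbf U_2$. Give each point $\mathbf t$ of this coset two independent uniform labels $k(\mathbf t)$ and $m(\mathbf t)$, of rates $R_k$ and $R_m$. Let $k_b$ and $m_b$ denote the labels of the sum in block $b$. Finally, draw a resolution codebook $\mathbf A(k)$ uniformly from $\mathcal B(P_2-p_2)$.

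**Encoding**

In block $b$, the source nodes send

$$\mathbf X_1=\mathbf V_1,\qquad \mathbf X_2=\mathbf V_2+\mathbf A(k_{b-2}).$$

Each message pair goes through the following steps, where $\ell_b$ is a quantization index defined in the next subsection.

| Block | Transmission | Result at the end of the block |
|---|---|---|
| $b$ | The nodes send $\mathbf V_1,\mathbf V_2$ | The relay forms $\ell_b$ |
| $b+1$ | The relay sends $\ell_b$ | Node 2 decodes $W_1$ and computes $k_b,m_b$ |
| $b+2$ | Node 2 sends $k_b$ | The relay decodes $\mathbf T$ and computes $m_b$ |
| $b+3$ | The relay sends $m_b$ | Node 1 decodes $W_2$ |

To bound the probability of a first error, we analyze each step with the correct results of all earlier steps supplied.

**Decoding**

The relay first decodes $\mathbf A$, treating $\mathbf T+\mathbf Z_R$ as noise. By (F2), this succeeds if

$$R_k<\tfrac12\log\frac{1+P_1+P_2}{1+P_1+p_2}. \tag{13}$$

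It then knows $\mathbf T+\mathbf Z_R$. Put $a=(P_1+p_2)/(1+P_1+p_2)$. By (F1), $\mathbf T$ lies in $\mathcal B(a(\mathbf T+\mathbf Z_R),a+\delta)$ with high probability.

The pair $(\mathbf T,\mathbf Z_R)$ is independent of $\Lambda$. By (11), the expected number of other points of $\Lambda+\mathbf T$ in this ball is $((a+\delta)/v)^{n/2}$. When $k_b$ arrives, it therefore identifies $\mathbf T$ with high probability if

$$R_k>\tfrac12\log(a/v). \tag{14}$$

### B. Layered downlink

Fix $q>0$. The quantization codebook is a Poisson process on $\mathbb R^n$ of intensity $n/{\rm Vol}(\mathcal B(q))$, whose points carry independent uniform labels of rate $R_\ell$. The relay picks a point $\hat{\mathbf Y}$ uniformly among those in $\mathcal B(\mathbf Y_R,q)$, and $\ell_b$ is its label. Such a point exists with probability $1-e^{-n}$, whatever $\mathbf Y_R$ is. On this event, $\mathbf E=\hat{\mathbf Y}-\mathbf Y_R$ is uniform on $\mathcal B(q)$ and independent of all uplink variables.

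Let $0<\theta<1$. In block $b$, the relay sends

$$\mathbf X_R=\mathbf X_{R,1}(m_{b-3})+\mathbf X_{R,2}(\ell_{b-1}),$$

where the two codebooks are uniform on $\mathcal B((1-\theta)P_R)$ and $\mathcal B(\theta P_R)$. Node 1 decodes the first layer and treats the second as noise. Node 2 already knows $m_{b-3}$, so it removes the first layer and decodes the second. By (F2), both succeed if

$$R_m<C(Q_1)-C(\theta Q_1),\qquad R_\ell<C(\theta Q_2). \tag{15}$$

**Decoding at node 2**

We have $\hat{\mathbf Y}-\mathbf X_2=\mathbf V_1+\mathbf Z_R+\mathbf E$. By (F1), $\hat{\mathbf Y}$ lies in $\mathcal B(\mathbf X_2,P_1+1+q+\delta)$ with high probability. This ball contains $n((P_1+1+q+\delta)/q)^{n/2}$ Poisson points on average. Thus $\ell_b$ identifies $\hat{\mathbf Y}$ if

$$R_\ell>C\big((1+P_1)/q\big). \tag{16}$$

Put $a'=P_1/(P_1+1+q)$ and $u=a'(1+q)+\delta$. Node 2 looks for the unique message whose codeword lies in $\mathcal B(a'(\hat{\mathbf Y}-\mathbf X_2),u)$. By (F1), the true codeword does so with high probability.

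The center of this ball and $\mathbf V_1$ are jointly independent of $\Lambda$. By (11), (12), and Markov's inequality, the following both hold with probability at least $1-2/n$: the ball contains at most $1+n(u/v)^{n/2}$ points of $\mathcal L_1$, and $1/|\mathcal L_1|\le n(v/P_1)^{n/2}$. In that case, each other codeword falls in the ball with probability at most

$$n(v/P_1)^{n/2}+n^2(u/P_1)^{n/2}.$$

Hence node 2 decodes $W_1$ if

$$R_1<\min\big\{\tfrac12\log(P_1/v),\ C(P_1/(1+q))\big\}. \tag{17}$$

**Decoding at node 1**

Node 1 looks for the unique $w$ with $m(\mathbf V_1+\mathbf V_2(w))=m_b$. A wrong message passes this test only if its codeword equals $\mathbf V_2$ or two labels collide. By (12), the error probability vanishes if

$$R_2<\min\big\{\tfrac12\log(p_2/v),\ R_m\big\}. \tag{18}$$

If a node has only one message, the corresponding condition (17) or (18) is not needed.

### C. Achievable rate region

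*Proof of Theorem 3.* A positive $R_k$ satisfying (13) and (14) exists whenever

$$v>\frac{P_1+p_2}{1+P_1+P_2}. \tag{19}$$

Given $\lambda>P_1/(P_1+P_2)$, set

$$v_0=\frac{P_1}{\lambda+P_1},\qquad p_2=v_0(1-\lambda+P_2).$$

Then $p_2<P_2$, and the right side of (19) equals $v_0$. Likewise, (15) and (16) are compatible whenever $q>(1+P_1)/(\theta Q_2)$. As $v$ and $q$ decrease to these limits, (15), (17), and (18) give (10).

To enforce the power constraints, run the scheme with slightly smaller values of $P_2$ and $P_R$, and let a node send zero in any block that would violate its constraint. By (F1), this happens with vanishing probability.

All randomness in the construction is independent of the messages and the noise, so it can be fixed without increasing the average error probability. Letting $n\to\infty$ and then $B\to\infty$ proves the theorem. The endpoint values of $\lambda$ and $\theta$ follow because $\mathcal C$ is closed. ∎

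*Proof of Corollary 1.* The scheme of [1] achieves the minimum of (1) and the downlink capacity in each direction. Hence

$$g\le C(\max\{1/P_1,1/P_2\}). \tag{20}$$

Put $\rho=(Q_1/Q_2)^{1/3}$. If $P_1\ge1/\rho$, then (20) suffices. If $Q_1\le\rho$, then $\bar R_2\le C(\rho)$, and one-way DF achieves $(\bar R_1,0)$.

Otherwise, use Theorem 3 with $\lambda=1$ and $\theta=\rho/Q_1$, so that $\theta Q_2=\rho^{-2}$. The loss in $R_1$ is at most $C(P_1\rho^2)\le C(\rho)$. The loss in $R_2$ is at most $\max\{C(1/P_2),C(\rho)\}$. This proves the first claim.

For the second, assume by symmetry that $P_1\le P_2$. If $P_2<1$, the claim is trivial, since $\bar R_i\le C(1)$. If $P_2\ge1$, use (20) when $P_1\ge P_2^{1/4}$ and the first claim otherwise. ∎

## V. The Gain from Adaptation

We first compare the two classes of codes at finite uplink SNRs.

**Theorem 4.** *Let $Q_1\le P_2-1$.*

*a) If the downlink to node 2 is noiseless, then $\mathcal C=[0,C(P_1)]\times[0,C(Q_1)]$.*

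*b) If also $Q_1>\mu P_2$, then $\mathcal C_{\rm res}\subsetneq\mathcal C$ for all sufficiently large $Q_2$.*

*Proof.* Take $\lambda=1$ and $\theta=Q_2^{-1/2}$ in Theorem 3. Since $\frac12\log P_2\ge C(Q_1)$, the corner of (10) tends to $(C(P_1),C(Q_1))$ as $Q_2\to\infty$. A noiseless link can simulate any finite $Q_2$, so a) follows from (2).

If $Q_1>\mu P_2$, Theorem 1 excludes from $\mathcal C_{\rm res}$ a neighborhood of this point, and the neighborhood does not depend on $Q_2$. This proves b). ∎

For example, b) applies to $(P_1,P_2,Q_1)=(1,10,9)$. When node 2 is strong, we can determine exactly when adaptation is needed and how much power it saves.

**Theorem 5.** *Fix $P_1$, and consider a sequence of channels with $P_2\to\infty$, $Q_2/Q_1\to\infty$, and $Q_1/P_2\to r\in(0,\infty]$.*

*a) We have $g\to0$.*

*b) If $r\le\mu$ or $r=\infty$, then $g_{\rm res}\to0$. If $\mu<r<\infty$, then $\liminf g_{\rm res}>0$.*

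*c) The distance from $(C(P_1),C(Q_1))$ to $\mathcal C$ vanishes if and only if $r\le1$. Its distance to $\mathcal C_{\rm res}$ vanishes if and only if $r\le\mu$.*

*Proof.* Part a) follows from Corollary 1.

For b), suppose that $g_{\rm res}\to0$ along a subsequence. If $\mu<r\le1$, we obtain rate pairs with $d_1,d_2\to0$ and $R_2-C(\mu P_2)\to\frac12\log(r/\mu)>0$. This contradicts Theorem 1. If $1<r<\infty$, we obtain pairs that contradict Theorem 2a). Three achievability cases remain.

*Case $r\le\mu=\beta$.* The relay can decode both messages at the rates $(C(P_1),C(\beta P_2))$. The downlink with side information supports both point-to-point capacities [1], [6]. Since $C(\beta P_2)\ge C(Q_1)-o(1)$, the gap of DF vanishes.

*Case $r\le\mu=\alpha$.* We use the lattice scaling of [11] within the scheme of Section IV. Set $p_2=\alpha^2P_2$ and $\mathbf X_2=\mathbf V_2/\alpha$, and omit $\mathbf A$. This code is restricted. We have

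$$\alpha\mathbf Y_R-\mathbf T=\alpha\mathbf Z_R-\beta\mathbf V_1,$$

whose squared norm per dimension tends to $\alpha^2+\beta^2P_1=\alpha$. By (11), the relay decodes $\mathbf T$ without the label $k$ whenever $v>\alpha$. Conditions (15)–(18) are unchanged. With $\theta=(Q_1Q_2)^{-1/2}$, they allow

$$R_1=C(P_1)-o(1),\qquad R_2=\min\{\tfrac12\log(\alpha P_2),\,C(Q_1)\}-o(1),$$

so the gap vanishes.

*Case $r=\infty$.* For every $q>0$, the restricted CF scheme of [8] achieves

$$R_i<\min\{C(P_i/(1+q)),\ C(Q_{3-i})-C(1/q)\},\qquad i=1,2.$$

Thus $\limsup g_{\rm res}\le C(q)$, and we let $q\to0$.

For c), the bound (2) excludes $r>1$. For $r\le1$, the point $(C(P_1),C(Q_1))$ is within $o(1)$ of $(\bar R_1,\bar R_2)$, so a) and b) apply. ∎

By part c), node 2 needs $P_2\sim Q_1$ with adaptation and $P_2\sim Q_1/\mu$ without it. The ratio $1/\mu$ exceeds one for every $P_1$ and has its maximum, 2, at $P_1=1$.

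The gain also appears in the rates of a single channel. In the limit of Theorem 5 with $P_1=r=1$, let $R_2$ approach its cut-set value. Then $R_1$ can approach $0.5$ bit by part a), while restricted codes stay below $0.365$ bit by Theorem 2b).

## VI. Conclusion

We showed that adaptation can strictly enlarge the capacity region of the Gaussian TRC. A node with a strong uplink and a much better downlink than its partner can resolve the relay's uncertainty about the lattice sum. The cut-set bound is then asymptotically achievable regardless of the partner's uplink SNR. In this regime we found the exact threshold beyond which restricted codes fail to approach the bound, and the resulting power saving reaches 3 dB.

Our separation requires unequal SNRs. Whether adaptation helps in the symmetric channel is not settled here, and neither is the exact capacity region at general finite SNRs.

## References

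[1] W. Nam, S.-Y. Chung, and Y. H. Lee, "Capacity of the Gaussian two-way relay channel to within 1/2 bit," *IEEE Trans. Inf. Theory*, vol. 56, 2010; arXiv:0902.2438.

[2] C. E. Shannon, "Two-way communication channels," *Proc. 4th Berkeley Symp. Math. Statist. Probab.*, 1961.

[3] T. S. Han, "A general coding scheme for the two-way channel," *IEEE Trans. Inf. Theory*, vol. 30, 1984.

[4] Z. Cheng and N. Devroye, "Two-way networks: When adaptation is useless," arXiv:1206.6145.

[5] B. Rankov and A. Wittneben, "Achievable rate regions for the two-way relay channel," *Proc. IEEE ISIT*, 2006.

[6] T. J. Oechtering, C. Schnurr, I. Bjelaković, and H. Boche, "Broadcast capacity region of two-phase bidirectional relaying," *IEEE Trans. Inf. Theory*, vol. 54, 2008.

[7] D. Gündüz, E. Tuncel, and J. Nayak, "Rate regions for the separated two-way relay channel," *Proc. Allerton Conf.*, 2008.

[8] S. H. Lim, Y.-H. Kim, A. El Gamal, and S.-Y. Chung, "Noisy network coding," *IEEE Trans. Inf. Theory*, vol. 57, 2011.

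[9] M. P. Wilson, K. Narayanan, H. Pfister, and A. Sprintson, "Joint physical layer coding and network coding for bi-directional relaying," arXiv:0805.0012.

[10] S. Ghasemi-Goojani and H. Behroozi, "Nested lattice codes for Gaussian two-way relay channels," arXiv:1301.6291.

[11] J. Zhu and M. Gastpar, "Gaussian multiple access via compute-and-forward," *IEEE Trans. Inf. Theory*, vol. 63, 2017.

[12] M. Nokleby and B. Aazhang, "Cooperative compute-and-forward," arXiv:1203.0695.

[13] T. M. Cover and C. S. K. Leung, "An achievable rate region for the multiple-access channel with feedback," *IEEE Trans. Inf. Theory*, vol. 27, 1981.

[14] Y. Song and N. Devroye, "Lattice codes for the Gaussian relay channel: Decode-and-forward and compress-and-forward," arXiv:1111.0084.

[15] Y. Polyanskiy and Y. Wu, "Wasserstein continuity of entropy and outer bounds for interference channels," *IEEE Trans. Inf. Theory*, vol. 62, 2016.

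[16] O. Rioul and M. H. M. Costa, "On some almost properties," *Proc. Inf. Theory Appl. Workshop*, 2016.

[17] Y. Bai, X. Wu, and A. Özgür, "Information constrained optimal transport: From Talagrand, to Marton, to Cover," *IEEE Trans. Inf. Theory*, vol. 69, 2023.

[18] M. Lamarca, "Linear precoding for mutual information maximization in MIMO systems," *Proc. ISWCS*, 2009.

[19] G. Reeves, H. D. Pfister, and A. Dytso, "Mutual information as a function of matrix SNR for linear Gaussian channels," *Proc. IEEE ISIT*, 2018.

[20] C. L. Siegel, "A mean value theorem in geometry of numbers," *Ann. of Math.*, vol. 46, 1945.

[21] H.-A. Loeliger, "Averaging bounds for lattices and linear codes," *IEEE Trans. Inf. Theory*, vol. 43, 1997.
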